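\documentclass[11pt,a4paper]{amsart}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\osc}{osc}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[teo]{Definition}
\newtheorem{remark}[teo]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Fuller Phenomenon with degenerate output costs]{Fuller Phenomenon in multiple input systems with degenerate output costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a smooth affine control system with a compact convex control set, and an output whose components all have relative degree $q$. The output must be brought to rest at zero, in free time, minimizing the integral of a function $c\ge0$ of the output that has an isolated zero at the origin. We work near a state where the output can be held at zero without saturating the control. No Legendre--Clebsch condition is assumed, and $c$ need not be convex or homogeneous.

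If $c$ is analytic, or comparable to a continuous subanalytic function, optimal trajectories exist and reach the singular set in finite time, even when the terminal condition is dropped. This can fail for smooth $c$. If $q$ is even and $c$ is Lipschitz, the optimal control has no limit at the junction, and when the control set is a polytope its switching times accumulate there. When all these hypotheses hold, the number of switchings up to a time $s$ before the junction is at least of order $\log\log(1/s)$. A polynomial cost with two inputs attains this order.

In particular, the Fuller Phenomenon occurs when a fully actuated mechanical system is optimally steered to an unsaturated equilibrium, for every nonnegative analytic position cost with an isolated zero there.
\end{abstract}

\maketitle

Fuller's problem \cite{Fu} asks to stop a point with bounded acceleration at the origin, minimizing $\int x^2\,dt$. Its solutions have two features. They reach the singular arc $x\equiv0$ in finite time, and they switch infinitely many times on the way.

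The general results on the second feature rest on the strict Generalized Legendre--Clebsch condition, or on a similar nondegeneracy of Lie brackets. This is so for the parity theorems of Kelley, Kopp and Moyer \cite{KKM} and of McDanell and Powers \cite{MP}, and for the constructions of Kupka \cite{Ku} and of Zelikin and Borisov \cite{ZB}. Some degenerate costs, such as $|x|^\alpha$, can be handled through their scaling symmetry \cite{ZB}. The first feature, to our knowledge, has been established for homogeneous problems, for convex ones, and for perturbations of nondegenerate ones \cite{ZB,ZLH,Lo,WCM}.

Oda and Tonelli \cite{OT} carried the parity theorem over to several inputs, and asked how general the Fuller Phenomenon is among mechanical systems. They found it in fully actuated Hamiltonian systems with constant inertia and force matrices, when the cost has a positive definite Hessian. They took the existence of an optimal trajectory for granted, and noted that the argument may break down if the matrices depend on the position.

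This paper answers their question for fully actuated systems with an unsaturated equilibrium. Both features hold for every inertia, every potential and every nonnegative analytic position cost with an isolated zero at the equilibrium, however degenerate (Theorem \ref{t:ham}). This follows from two theorems on affine systems whose cost depends on an output of uniform relative degree. Theorem \ref{t:arrival} gives the junction, and Theorem \ref{t:parity} gives the chattering. Degeneracy does change the rate of chattering: Proposition \ref{p:slow} gives a polynomial problem whose switching times converge doubly exponentially, instead of geometrically.

Both proofs vary the speed of the output along its own path, so that the shape of the cost across the path plays almost no role. The ingredients are borrowed. Time scaling is a standard device in robotics \cite{Ho}, and its infinitesimal form is the classical inner variation. The geometry of the cost enters through the \L ojasiewicz inequality and the Yomdin--Gromov parametrization theorem. The iteration that ends Section \ref{s:arrival} is of the hole-filling kind used in elliptic regularity.

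\section{Introduction}\label{s:intro}

We study the following problem (P), in which the final time $T_f$ is free:
\begin{align*}
\text{minimize }&\int_0^{T_f}c(h(x))\,dt\\
\text{subject to }&\begin{cases}
\dot x=f(x)+\sum_{i=1}^m u_i\,g_i(x),\\
u(t)\in U,\quad u\text{ measurable},\\
x(0)=A,\quad x(T_f)\in Z.
\end{cases}
\end{align*}
The standing hypotheses are:
\begin{enumerate}
\item $f,g_1,\dots,g_m$ are smooth vector fields on $\R^d$, and $h:\R^d\to\R^n$ is smooth;
\item $U\subset\R^m$ is compact and convex, with nonempty interior;
\item $c:\R^n\to[0,\infty)$ is continuous, and the origin is an isolated zero of $c$;
\item for some integer $q\ge1$, one has $L_{g_i}L_f^jh\equiv0$ for all $i$ and $0\le j\le q-2$.
\end{enumerate}
To describe the target, put
\[
z_j=L_f^jh,\qquad z=(z_0,\dots,z_{q-1}),\qquad a=L_f^qh,
\]
and let $M$ be the $n\times m$ matrix with columns $L_{g_i}L_f^{q-1}h$. Along a trajectory the output $y=h(x)$ satisfies
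\[
y^{(j)}=z_j(x)\quad(0\le j\le q-1),\qquad y^{(q)}=a(x)+M(x)u .
\]
We say that the output is \emph{at rest} when $z_1=\dots=z_{q-1}=0$. The target is
\[
Z=\{x\;:\;z(x)=0\}.
\]

Trajectories contained in $Z$ cost nothing, and they are the singular arcs that concern us. In Fuller's problem $q=2$ and $Z$ is a point. In general $Z$ carries the zero dynamics of the output.

For smooth $c$, the Legendre--Clebsch matrix of order $q$ along these arcs is, up to sign,
\[
M^\intercal\,\nabla^2c(0)\,M .
\]
It is singular in quite ordinary situations. One is the presence of more inputs than outputs. Another is a planar arm with two unit links, at angles $y_1,y_2$, whose tip must reach the point $(2,0)$. The squared distance to that point is
\[
c(y)=(\cos y_1+\cos y_2-2)^2+(\sin y_1+\sin y_2)^2 ,
\]
and its Hessian at the origin has rank one. Nothing will be assumed about this matrix.

\section{Definitions and a local model}\label{s:def}

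\begin{defin}[Regular point]
A point $\bar x\in Z$ is \emph{regular} if $0\in\inte\big(a(\bar x)+M(\bar x)U\big)$.
\end{defin}

\begin{defin}[Junction]
The \emph{junction} of a solution of (P) with $A\notin Z$ is the first time $T$ with $x(T)\in Z$. It is \emph{regular} if $x(T)$ is a regular point.
\end{defin}

A solution stopped at its junction is still a solution, and so is every final part of it.

\begin{defin}[Arcs and switching times]\label{d:arc}
Let $U$ be a polytope. An open interval is an \emph{arc} of the control $u$ if there is a face of $U$ whose relative interior contains $u(t)$ for almost every $t$ in the interval. A \emph{switching time} is a time in $(0,T)$ that belongs to no arc.
\end{defin}

For $U=[-1,1]^m$, an arc is an interval on which each input is constantly $1$, constantly $-1$, or strictly between the bounds. Relative interiors of distinct faces are disjoint, so an open interval without switching times is an arc. An open interval on which $u$ is analytic is also an arc.

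\begin{defin}[Tame cost]\label{d:tame}
The cost $c$ is \emph{tame} if, on some closed ball $B$ centered at the origin, there is a continuous subanalytic function $\hat c$, vanishing only at the origin, with $C^{-1}\hat c\le c\le C\hat c$ for a constant $C$.
\end{defin}

An analytic cost satisfying (3) is tame. So is a smooth cost with $c(y)\ge C^{-1}|y|^N$ near the origin, because it is comparable to its Taylor polynomial of degree $N$. This includes the costs of \cite{OT}.

Fix a regular point $\bar x$. Then $M(\bar x)$ has rank $n$, so the $nq$ components of $z$ have independent differentials at $\bar x$ \cite[Lemma 5.1.1]{Is}. Complete them to local coordinates $x=(z,\zeta)$, in which the system reads
\begin{equation}\label{e:model}
y^{(q)}=a(x)+M(x)u,\qquad \dot\zeta=b(x,u),
\end{equation}
with $b$ smooth and affine in $u$. The variable $\zeta$ may be absent.

Since $\inte(M(\bar x)U)=M(\bar x)\inte U$, there is $\bar u\in\inte U$ with $a(\bar x)+M(\bar x)\bar u=0$. Near $\bar x$ set
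\[
M^+=M^\intercal(MM^\intercal)^{-1},\qquad u_s=\bar u-M^+(a+M\bar u),
\]
so that $a+Mu_s=0$. Choose a closed coordinate ball $\mathcal N$ centered at $\bar x$ and $r>0$ such that, for $x\in\mathcal N$,
\begin{equation}\label{e:room}
u_s(x)+v\in U\ \text{ if }|v|\le r,\qquad u_s(x)+M^+(x)w\in U\ \text{ if }|w|\le r .
\end{equation}
Thus, while the state is in $\mathcal N$, any measurable $w$ with $|w|\le r$ can be imposed as $y^{(q)}$. We take $\mathcal N$ so small that $c$ has no zero in $h(\mathcal N)$ other than the origin, and that $h(\mathcal N)\subset B$ when $c$ is tame. The letter $C$ denotes positive constants that may change from line to line.

\section{The existence of the junction}\label{s:arrival}

Choose $\bar T>0$ and a neighborhood $\mathcal O_0$ of $\bar x$ such that all trajectories starting in $\mathcal O_0$ stay in the interior of $\mathcal N$ during $[0,\bar T]$. Let (P$_0$) be the problem of minimizing $\int_0^{\bar T}c(y)\,dt$ from $x(0)=A$, with no terminal condition.

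\begin{teo}\label{t:arrival}
Let $\bar x$ be regular and $c$ tame. There are a neighborhood $\mathcal O$ of $\bar x$ and constants $C,\theta>0$ with the following property. For every $A\in\mathcal O$, the problems \emph{(P)} and \emph{(P$_0$)} have solutions and the same optimal cost $V(A)$. Every solution of either problem meets $Z$ at a time
\[
T\le C\,V(A)^\theta .
\]
\end{teo}

We use three facts about the function $\hat c$ of Definition \ref{d:tame}.
\begin{enumerate}
\item[(F1)] There are $N\ge1$ and $\beta>0$ with $\hat c(y)\ge C^{-1}|y|^N$ and $|\hat c(y)-\hat c(y')|\le C|y-y'|^\beta$ on $B$. These are \L ojasiewicz inequalities \cite[Theorem 6.4]{BM}.
\item[(F2)] The function $\hat c$ is definable in the o-minimal structure $\R_{\rm an}$. Every set definable in that structure has finitely many connected components \cite{DM}.
\item[(F3)] Given a definable family of subsets of $(0,1)^n$ and an integer $k$, there is a number $K$ with the following property. Each member of the family is the union of the images of at most $K$ maps of class $C^k$, defined on open unit cubes of dimension at most $n$, whose partial derivatives up to order $k$ are bounded by $1$. This is the theorem of Yomdin and Gromov \cite{Yo,Gr}, in the form of \cite[Corollary 5.2]{PW}.
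\end{enumerate}

The proof compares an optimal trajectory with one that first brakes along the same output path, and then descends to the origin. We begin with the descent.

\begin{lem}\label{l:descent}
Let $y_*\in B$, with $c(y_*)$ small enough. There is a $C^q$ curve $\gamma:[0,\ell]\to B$ from $y_*$ to $0$, whose derivatives of orders $1,\dots,q$ vanish at both ends, such that
\[
|\gamma^{(q)}|\le r,\qquad c(\gamma)\le C\,c(y_*),\qquad \ell\le C\,c(y_*)^{1/(Nq)} .
\]
\end{lem}

\begin{proof}
We may suppose $y_*\ne0$. Let $\eta=\hat c(y_*)$ and $S=\{y\in B:\hat c(y)\le\eta\}$.

We first show that $S$ is connected. The values of $\hat c$ at its local minima form a countable set, since each is the minimum of $\hat c$ on a member of a countable base of open sets. This set is definable, hence finite by (F2). Let $\eta$ be smaller than its positive elements. The set $S$ has finitely many components, all compact. A point minimizing $\hat c$ on a component is a local minimum of $\hat c$ on $B$, so it is the origin. Hence there is only one component.

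By (F1), $S$ lies in the ball of radius $R=C\eta^{1/N}$. Rescale $S$ by $1/(4R)$, translate it into $(0,1)^n$, and apply (F3) with $k=q+1$, taking $\eta$ and $R$ as parameters. The maps obtained extend as $C^q$ maps to the closed cubes. Since $S$ is closed, it is the union of the images of at most $K$ maps $\Phi$, defined on closed unit cubes, whose derivatives of orders $1,\dots,q$ are bounded by $4R$. The number $K$ does not depend on $\eta$.

These images are compact and $S$ is connected. So $y_*$ is joined to $0$ by a chain of at most $K$ steps, each going from a point $\Phi(\alpha)$ to a point $\Phi(\alpha')$ of the same image. Fix a smooth $\chi:[0,1]\to[0,1]$, equal to $0$ near $0$ and to $1$ near $1$. Perform each step by
\[
t\longmapsto\Phi\big(\alpha+\chi(t/\ell_0)(\alpha'-\alpha)\big),\qquad 0\le t\le\ell_0 .
\]
The $q$-th derivative is at most $CR/\ell_0^q$, which is at most $r$ for $\ell_0=C'R^{1/q}$. The concatenation stays in $S$ and has the required properties.
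\end{proof}

A saturated control may leave no room to brake along a given path. The next lemma creates an exponentially small amount of room, at an exponentially small price, and then amplifies it.

\begin{lem}\label{l:brake}
There is $\delta_0\in(0,1)$ with the following property. Let $x$ be a trajectory on $[0,\bar T]$ starting in $\mathcal O_0$. Suppose that
\[
0<\delta\le\delta_0,\quad R_0\ge1,\quad t_0+\delta(R_0+2)\le\bar T,\quad |z|\le\delta^q\text{ on }[t_0,\bar T],
\]
and put $E=\int_{t_0}^{t_0+\delta(R_0+2)}c(y)\,dt$. Then there is a trajectory $\tilde x$, equal to $x$ up to $t_0$, whose output $\tilde y$ is at rest at a point $y_*$ at some time $t_*\in[t_0,t_0+\delta(R_0+2)]$, with
\[
c(y_*)\le\frac{4E}{\delta},\qquad \int_{t_0}^{t_*}c(\tilde y)\,dt\le CE+Ce^{-\beta R_0}.
\]
\end{lem}

\begin{proof}
Fix a smooth nondecreasing function $\psi_0$ with $\psi_0(\varrho)=e^\varrho/2$ for $\varrho\le0$, $\psi_0<1$ on $(0,1)$, and $\psi_0=1$ on $[1,\infty)$. For $R\in[R_0,R_0+1]$ define
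\[
\psi(t)=\psi_0\Big(\frac{t-t_0}{\delta}-R\Big),\qquad \tau(t)=t-\int_{t_0}^t\psi,\qquad t_*=t_0+\delta(R+1).
\]
On $[t_0,t_*]$ one has
\begin{equation}\label{e:psi}
|\psi^{(l)}|\le C\delta^{-l}\psi\quad(0\le l\le q),\qquad \int_{t_0}^t\psi\le2\delta\,\psi(t).
\end{equation}
The derivative $\dot\tau$ is positive before $t_*$, and all derivatives of $\tau$ vanish at $t_*$.

\emph{The new output.} Let $\hat y=y\circ\tau$. For $1\le j\le q$ the chain rule gives, almost everywhere,
\[
\hat y^{(j)}=(1-\psi)^j\,y^{(j)}(\tau)+\sum_{l=1}^{j-1}B_{jl}\,y^{(l)}(\tau).
\]
Here $B_{jl}$ is a sum of products of $l$ derivatives of $\tau$ of total order $j$. Each product has a factor of order at least two, so $|B_{jl}|\le C\delta^{l-j}\psi$. Using $|z|\le\delta^q$, we get
\begin{equation}\label{e:hat}
\begin{aligned}
|\hat y^{(j)}-y^{(j)}(\tau)|&\le C\delta^{q+1-j}\psi\qquad(0\le j\le q-1),\\
|\hat y^{(q)}-(1-\psi)^qy^{(q)}(\tau)|&\le C\delta\psi .
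\end{aligned}
\end{equation}

The derivatives of $\hat y$ and $y$ do not match at $t_0$. Take a smooth cutoff $\chi$, equal to $1$ near $0$ and to $0$ on $[1,\infty)$, and set $\tilde y=\hat y+\nu$, where
\[
\nu(t)=\chi\Big(\frac{t-t_0}\delta\Big)\sum_{j=1}^{q-1}\big(y^{(j)}(t_0)-\hat y^{(j)}(t_0)\big)\frac{(t-t_0)^j}{j!}.
\]
By \eqref{e:hat}, $|\nu^{(j)}|\le C\delta^{q+1-j}\psi(t_0)$ for $0\le j\le q$. Put $\tilde z=(\tilde y,\dots,\tilde y^{(q-1)})$ and $\kappa=(1-\psi)^q$. Then $\tilde z(t_0)=z(t_0)$ and, as $\psi$ is nondecreasing,
\begin{equation}\label{e:tilde}
|\tilde z-z(\tau)|+|\tilde y^{(q)}-\kappa\,y^{(q)}(\tau)|\le C\delta\psi .
\end{equation}
At time $t_*$ the curve $\tilde y$ is at rest at $y_*=y(\tau(t_*))$.

\emph{The new control.} Let
\[
u^\flat=\kappa\,u(\tau)+(1-\kappa)\,u_s(x(\tau)).
\]
It satisfies $a(x(\tau))+M(x(\tau))u^\flat=\kappa\,y^{(q)}(\tau)$. Since $1-\kappa\ge\psi$, convexity and \eqref{e:room} show that $U$ contains the ball of radius $r\psi$ centered at $u^\flat$. Define $\tilde x=(\tilde z,\tilde\zeta)$ by solving $\dot{\tilde\zeta}=b(\tilde x,\tilde u)$, $\tilde\zeta(t_0)=\zeta(t_0)$, with
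\[
\tilde u=u^\flat+M^+(\tilde x)\big(\tilde y^{(q)}-a(\tilde x)-M(\tilde x)u^\flat\big).
\]
Then $(\tilde x,\tilde u)$ solves \eqref{e:model}. Write $\Delta=|\tilde\zeta-\zeta(\tau)|$. As long as $\tilde x\in\mathcal N$, \eqref{e:tilde} gives
\[
|\tilde u-u^\flat|\le C(\delta\psi+\Delta),\qquad \dot\Delta\le C(\psi+\Delta).
\]
Gronwall's lemma and \eqref{e:psi} yield $\Delta\le C\delta\psi$. Hence $|\tilde u-u^\flat|\le C\delta\psi\le r\psi$, if $\delta_0$ is small. So $\tilde u\in U$. By the choice of $\bar T$ and $\mathcal O_0$, the trajectory $\tilde x$ cannot reach the boundary of $\mathcal N$, and it is admissible on all of $[t_0,t_*]$.

\emph{The cost.} On $[t_0,t_*-\delta]$ one has $\dot\tau\ge1/2$, so the integral of $c(\hat y)$ there is at most $2E$. For the last piece we average over $R$. For fixed $\varrho\in[0,1]$, the number
\[
\tau\big(t_0+\delta(R+\varrho)\big)=t_0+\delta\Big(R+\varrho-\int_{-R}^\varrho\psi_0\Big)
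\]
lies in $[t_0,t_0+\delta(R_0+2)]$ and has derivative at least $\delta/2$ with respect to $R$. Therefore
\[
\int_{R_0}^{R_0+1}c\big(\hat y(t_0+\delta(R+\varrho))\big)\,dR\le\frac{2E}\delta .
\]
Integrate this over $\varrho\in[0,1]$ and add the case $\varrho=1$. It follows that some $R$ satisfies
\[
\int_{t_*-\delta}^{t_*}c(\hat y)\,dt+\delta\,c(y_*)\le4E .
\]
Finally, (F1) gives $c(\tilde y)\le Cc(\hat y)+C|\nu|^\beta$, and $|\nu|\le Ce^{-R_0}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:arrival}]
For $A\in\mathcal O_0$, Filippov's theorem gives a solution of (P$_0$). Take any solution and write
\[
J(t)=\int_t^{\bar T}c(y)\,dt' .
\]
Under the feedback $u_s$ the output is a polynomial with coefficients $O(|z(A)|)$. So $J(0)$ is as small as we wish when $A$ is close to $\bar x$.

Let $t_0\le\bar T/2$ and suppose that $J=J(t_0)>0$. The output is uniformly bounded and Lipschitz, so (F1) gives $\max_{[t_0,\bar T]}|y|^{N+1}\le CJ$. Since $y^{(q)}$ is bounded, the Landau--Kolmogorov inequality gives $\max|y^{(j)}|\le C\max|y|^{1-j/q}$ on the same interval. Hence
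\[
|z|\le CJ^{1/(q(N+1))}\quad\text{on }[t_0,\bar T].
\]
Choose
\[
\theta=\frac1{4q^2(N+1)},\qquad \delta=J^{2\theta},\qquad R_0=\frac2\beta\log\frac1J .
\]
If $J(0)$ is small enough, then $\delta\le\delta_0$, $R_0\ge1$,
\[
|z|\le C\delta^{2q}\le\delta^q\ \text{ on }[t_0,\bar T],\qquad \delta(R_0+3)\le J^\theta\le\bar T/2 .
\]

Lemma \ref{l:brake} brings the output to rest at a point $y_*$, at a cost at most $CE+CJ^2$. Moreover $c(y_*)\le4E/\delta\le4J^{1/2}$. From there follow the curve of Lemma \ref{l:descent}, which is possible by \eqref{e:room}. This takes a time at most $CJ^{1/(2Nq)}\le\delta$, and so costs at most $C\delta\,c(y_*)\le CE$. Then stay in $Z$ until $\bar T$, using $u_s$.

By optimality, $J\le CE+CJ^2$. For small $J$ this gives $E\ge J/(2C)$. On the other hand $E\le J(t_0)-J(t_0+J^\theta)$. So there is a fixed $\mu<1$ with
\begin{equation}\label{e:decay}
J\big(t_0+J(t_0)^\theta\big)\le\mu\,J(t_0)\qquad\text{for all }t_0\le\bar T/2 .
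\end{equation}
This also holds when $J(t_0)=0$.

Shrink $\mathcal O$ so that $J(0)^\theta/(1-\mu^\theta)\le\bar T/2$. Put $t_0=0$ and $t_{k+1}=t_k+J(t_k)^\theta$. By induction from \eqref{e:decay},
\[
J(t_k)\le\mu^kJ(0),\qquad t_k\le\frac{J(0)^\theta}{1-\mu^\theta}.
\]
So $J$ vanishes at $t_\infty=\lim t_k$. Hence $y\equiv0$, and $z\equiv0$, on $[t_\infty,\bar T]$. This proves the estimate for (P$_0$).

In particular, solutions of (P$_0$) are admissible for (P). Conversely, a trajectory admissible for (P) can be cut at $\bar T$, or prolonged up to $\bar T$ by $u_s$, without increasing its cost. So the two optimal costs agree, and (P) has a solution. Every solution of (P), cut or prolonged in this way, solves (P$_0$) and therefore obeys the estimate.
\end{proof}

\section{The parity law without the Legendre--Clebsch condition}\label{s:parity}

For an interval $I$, let $\osc_Iu$ be the essential supremum of $|u(t)-u(t')|$ over $I\times I$.

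\begin{teo}\label{t:parity}
Let $q$ be even and $\bar x$ regular. There is $\epsilon>0$, independent of the cost, with the following property. Suppose that $c$ is Lipschitz near the origin, and that a solution of \emph{(P)} has a junction $T$ with $x(T)=\bar x$. Then, for every $s\in(0,T)$:
\begin{enumerate}
\item[(i)] $\osc_{(T-s,T)}u>\epsilon$. In particular, $u$ has no left limit at $T$ and has infinite variation.
\item[(ii)] If $U$ is a polytope, $(T-s,T)$ contains infinitely many switching times. In particular, $u$ is not analytic on $(T-s,T)$.
\end{enumerate}
\end{teo}

Until the end of its proof we assume the hypotheses of the theorem, and we write $s=T-t$. Prolong the solution beyond $T$ by the feedback $u_s$. For small $s_*>0$, its restriction to $[T-s_*,T+s_*]$ lies in the interior of $\mathcal N$. It is optimal among the trajectories on that interval which have the same initial state and end in $Z$.

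In the coordinates $(z,\zeta)$ write the adjoint vector as $p=(p_0,\dots,p_{q-1},\pi)$, and put $\varphi=p_{q-1}$. The Hamiltonian is
\[
H_\lambda=\sum_{j=0}^{q-2}\ip{p_j}{z_{j+1}}+\ip{\varphi}{a+Mu}+\ip{\pi}{b(x,u)}-\lambda\,c(z_0).
\]
We use the Maximum Principle for Lipschitz data \cite[Theorem 22.26]{Cl}; for $C^1$ costs this is Pontryagin's. It gives $\lambda\in\{0,1\}$ and an absolutely continuous $p$, with $(\lambda,p(t))\ne0$ and $\pi(T+s_*)=0$. Almost everywhere, $u(t)$ maximizes $H_\lambda$, the maximum equals a constant, and $-\dot p$ lies in the generalized gradient of $H_\lambda$ with respect to $x$. The last condition implies
\begin{equation}\label{e:adj}
\begin{aligned}
\dot p_0&=O(\lambda+|\varphi|+|\pi|),\\
\dot p_j&=-p_{j-1}+O(|\varphi|+|\pi|)\qquad(1\le j\le q-1),\\
\dot\pi&=O(|\varphi|+|\pi|).
\end{aligned}
\end{equation}
Only the constant in the first line depends on $c$.

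\begin{lem}\label{l:adj}
One has $p(T)=0$, $\lambda=1$ and $H_1=0$. For small $s>0$,
\begin{equation}\label{e:size}
|p_j(t)|\le Cs^{j+1},\qquad |\pi(t)|\le C\int_t^T|\varphi|\,dt' .
\end{equation}
\end{lem}

\begin{proof}
After $T$ the control is interior to $U$, so $\partial H_\lambda/\partial u=0$. Since $M^\intercal$ is injective, $|\varphi|\le C|\pi|$ there. Gronwall's lemma and $\pi(T+s_*)=0$ give $\pi=0$ and $\varphi=0$ on $[T,T+s_*]$. Then \eqref{e:adj} gives successively $p_{q-2}=\dots=p_0=0$ there. So $\lambda=1$, and the constant value of $H_1$ is $-c(0)=0$.

Let $\sigma(s)$ be the maximum of $|\varphi|+|\pi|$ on $[T-s,T]$. Integrating \eqref{e:adj} backwards from $T$, we get $|p_j|\le C(s^{j+1}+s\sigma)$ and $|\pi|\le Cs\sigma$. Hence $\sigma\le Cs^q$ for small $s$, which proves the first estimate. The second follows from the last line of \eqref{e:adj} by Gronwall's lemma.
\end{proof}

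The vanishing of the Hamiltonian is used in \cite{OT} to locate the singular arcs. Here it is used before the junction, where it replaces the Legendre--Clebsch condition.

Call an open interval $I$ \emph{calm} if $\osc_Iu\le\epsilon$, or if $U$ is a polytope and $I$ is an arc. Put
\[
W(s)=\int_{T-s}^Tc(y)\,dt .
\]

\begin{lem}\label{l:calm}
There is $\epsilon>0$, independent of $c$, such that the following holds when $s_*$ is small enough. If $0<s_0<s_1\le s_*$ and $(T-s_1,T-s_0)$ is calm, then
\[
W(s_1/2)\le C\sqrt{s_0},
\]
with $C$ independent of $s_0$ and $s_1$.
\end{lem}

\begin{proof}
Since $z(T)=0$, we have $|y^{(j)}|\le Cs^{q-j}$ for $0\le j\le q$. In particular $W(s)\le Cs^{q+1}$. Let $s_2=Ls_0$, where $L>1$ is a constant chosen below. If $s_2\ge s_1/2$ the claim is immediate, so assume $s_2<s_1/2$. All computations take place on $I=(T-s_1,T-s_2)$.

\emph{An identity.} For a smooth scalar function $\psi(t)$, define $\omega_0=0$ and
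\[
\omega_j=\sum_{l=0}^{j-1}\binom{j}{l+1}\psi^{(l)}\,y^{(j-l)}\qquad(1\le j\le q).
\]
This is the first variation of $y^{(j)}$ when the speed along the path is increased by the relative amount $\psi$. Pascal's rule gives
\[
\dot\omega_j=\omega_{j+1}-\psi\,y^{(j+1)}\qquad(0\le j\le q-1).
\]
The equation $H_1=0$ reads $\sum_{j=0}^{q-1}\ip{p_j}{y^{(j+1)}}=c(y)+O(|\pi|)$. Let
\[
\Lambda=\sum_{j=0}^{q-1}\ip{p_j}{\omega_j}.
\]
Differentiating and using \eqref{e:adj}, the sum telescopes to
\begin{equation}\label{e:identity}
\dot\Lambda=\ip\varphi{\omega_q}-\psi\,c(y)+O\Big(|\psi||\pi|+(|\varphi|+|\pi|)\sum_{j<q}|\omega_j|\Big).
\end{equation}
No derivative of $c$ appears, because $\omega_0=0$.

\emph{The use of calmness.} For almost every pair $t<t'$ in the calm interval,
\[
\ip{\varphi(t)}{y^{(q)}(t')-y^{(q)}(t)}=\ip{\varphi(t)}{M(x(t))(u(t')-u(t))}+O(s|\varphi(t)|).
\]
If the oscillation of $u$ is at most $\epsilon$, the first term on the right is $O(\epsilon|\varphi(t)|)$. If the interval is an arc, the affine function $H_1(x(t),p(t),\cdot)$ attains its maximum in the relative interior of a face, so it is constant on that face. The same term is then $O(|\pi(t)|)$. For $t'\in(T-s_0,T)$, the left side is simply $O(|\varphi(t)|)$.

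For $1\le l\le q-1$, insert these bounds in Taylor's formula
\[
y^{(q-l)}(t)=(-1)^l\int_t^T\frac{(t'-t)^{l-1}}{(l-1)!}\,y^{(q)}(t')\,dt' .
\]
Since $s_0\le s/L$ on $I$, we obtain, almost everywhere on $I$,
\begin{equation}\label{e:taylor}
\ip\varphi{y^{(q-l)}}=\frac{(-s)^l}{l!}\ip\varphi{y^{(q)}}+s^l\,O\big((\epsilon+s+L^{-1})|\varphi|+|\pi|\big).
\end{equation}
Also, the maximum condition and \eqref{e:room} give
\begin{equation}\label{e:max}
\ip\varphi{y^{(q)}}\ge r|\varphi|-C|\pi| .
\end{equation}

By \eqref{e:taylor}, the main part of $\ip\varphi{\omega_q}$ is $\ip\varphi{y^{(q)}}\mathcal L\psi$, where
\[
\mathcal L\psi=\sum_{l=0}^{q-1}\binom q{l+1}\frac{(-s)^l}{l!}\,\psi^{(l)} .
\]
Let $D=s\,d/dt=-s\,d/ds$. Each operator $s^l(d/dt)^l$ is a polynomial of degree $l$ in $D$. We have $Ds^{-\gamma}=\gamma s^{-\gamma}$, and Vandermonde's identity gives
\[
\mathcal L\,s^{-\gamma}=\sum_{l=0}^{q-1}\binom q{l+1}\binom{-\gamma}l s^{-\gamma}=\binom{q-\gamma}{q-1}s^{-\gamma}.
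\]
Consequently
\begin{equation}\label{e:factor}
\mathcal L=\frac{(-1)^{q-1}}{(q-1)!}\,(D-2)(D-3)\cdots(D-q).
\end{equation}
The parity of $q$ enters only through this sign.

\emph{The choice of $\psi$.} Put
\[
\Theta=\Big(\frac{s_1}s\Big)^{1/(2q)}-1,\qquad k=2q^2+q,\qquad \psi=\Theta^k,\qquad \Psi=\sum_{i=k-q+1}^k\Theta^i .
\]
One has
\[
(D-j)\Theta^i=\Big(\frac i{2q}-j\Big)\Theta^i+\frac i{2q}\,\Theta^{i-1}.
\]
Both coefficients are positive when $i>k-q$ and $j\le q$. So $(D-2)\cdots(D-q)\psi$ is a combination of $\Theta^{k-q+1},\dots,\Theta^k$ with positive coefficients. Since $q$ is even, there is $C_q$, depending only on $q$, with
\begin{equation}\label{e:sign}
-C_q\Psi\le\mathcal L\psi\le-C_q^{-1}\Psi,\qquad s^l|\psi^{(l)}|\le C_q\Psi\quad(0\le l\le q-1).
\end{equation}
It follows that $|\omega_j|\le Cs^{q-j}\Psi$. By \eqref{e:size},
\begin{equation}\label{e:Lambda}
|\Lambda|\le Cs^{q+1}\Psi .
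\end{equation}
The function $\Psi$ increases with $t$ and vanishes at $T-s_1$. Its value $\Psi_2$ at $T-s_2$ is at most $q(s_1/s_2)^{q+1/2}$.

\emph{Conclusion.} Combining \eqref{e:identity}, \eqref{e:taylor}, \eqref{e:max} and \eqref{e:sign}, we find
\[
\dot\Lambda\le-\psi\,c(y)-\Big(\frac r{C_q}-C(\epsilon+s_*+L^{-1})\Big)\Psi|\varphi|+C\Psi|\pi| ,
\]
with constants independent of $c$. Choose $\epsilon$, $s_*$ and $L^{-1}$ so small that the large parenthesis is at least $r'=r/(2C_q)$. Integrating over $I$ and using \eqref{e:Lambda},
\begin{equation}\label{e:integrated}
\int_I\psi\,c(y)+r'\int_I\Psi|\varphi|\le Cs_2^{q+1}\Psi_2+C\int_I\Psi|\pi| .
\end{equation}
By \eqref{e:size} and the monotonicity of $\Psi$, every $t\in I$ satisfies
\[
\Psi(t)|\pi(t)|\le Cs_2^{q+1}\Psi_2+C\int_I\Psi|\varphi| .
\]
The length of $I$ is at most $s_*$. For small $s_*$, the last term of \eqref{e:integrated} is therefore absorbed, and
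\[
\int_I\psi\,c(y)\le Cs_2^{q+1}\Psi_2\le C\sqrt{s_2}.
\]
For $s\le s_1/2$ one has $\psi\ge(2^{1/(2q)}-1)^k>0$. Hence
\[
W(s_1/2)\le W(s_2)+C\sqrt{s_2}\le C\sqrt{s_0}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:parity}]
If (i) or (ii) fails, then $(T-s_1,T)$ is calm for some $s_1\le s_*$. Letting $s_0\to0$ in Lemma \ref{l:calm} gives $W(s_1/2)=0$. So $y\equiv0$ on $[T-s_1/2,T]$, and the trajectory meets $Z$ before $T$. This contradicts the definition of the junction.
\end{proof}

Together, the two theorems bound from below the rate at which the control oscillates.

\begin{cor}\label{c:rate}
Let $q$ be even, let $c$ be tame and Lipschitz near the origin, and let $T$ be a regular junction. There is $\Gamma>1$ such that, for all small $s$, the interval $(T-s,T-s^\Gamma)$ is not calm. Consequently, for small $s$, the variation of $u$ on $[0,T-s]$ is at least
\[
C^{-1}\log\log(1/s).
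\]
If $U$ is a polytope, the same bound holds for the number of switching times in $[0,T-s]$.
\end{cor}

\begin{proof}
Theorem \ref{t:arrival}, applied with $A=x(T-s)$, gives $s\le CW(s)^\theta$ for small $s$. Take $\Gamma>2/\theta$. If $(T-s,T-s^\Gamma)$ were calm, Lemma \ref{l:calm} would give $s^{1/\theta}\le Cs^{\Gamma/2}$, which is false for small $s$.

Now fix a small $\bar s$. The intervals $(T-\bar s^{\,\Gamma^k},T-\bar s^{\,\Gamma^{k+1}})$, $k\ge0$, are disjoint. At least $\log\log(1/s)/\log\Gamma-C$ of them lie in $[0,T-s]$. Each contributes at least $\epsilon$ to the variation. If $U$ is a polytope, each contains a switching time.
\end{proof}

\section{Three variations on Fuller's example}\label{s:examples}

The first example shows that Theorem \ref{t:parity} fails for every odd $q$. Take $y^{(q)}=u\in[-1,1]$ and $c=y^2$. For odd $q$, the curve $y=(T-t)^q/q!$ has the constant control $u=-1$. Any other trajectory with the same initial state, prolonged by zero if necessary, satisfies $\tilde y\ge y\ge0$ on $[0,T]$. So $y$ is optimal, and it reaches the origin without switching.

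The second example shows that the order of the bound in Corollary \ref{c:rate} is sharp, already for polynomial costs. In Fuller's problem the corresponding count has order $\log(1/s)$.

\begin{prop}\label{p:slow}
Consider $\ddot y=u\in[-1,1]^2$, with target the origin and cost
\[
c(y)=(y_2^2-y_1^5)^2+y_1^{12}.
\]
There is an optimal trajectory for which the number of switching times in $[0,T-s]$ and the variation of $u$ on $[0,T-s]$ both have exact order $\log\log(1/s)$.
\end{prop}

\begin{proof}
Write $\xi_\pm=\max(\pm\xi,0)$ and $\bar c(\xi)=\xi_-^{10}+\xi^{12}$. Then $c(y)\ge\bar c(y_1)$, with equality when $y_2=(y_1)_+^{5/2}$. By Theorem \ref{t:arrival}, the scalar problem $\ddot\xi=u_1\in[-1,1]$ with cost $\bar c$ has nonzero solutions. Take a short final part $\xi$ of one of them, and put $y=(\xi,\xi_+^{5/2})$. Then
\[
u_2=\tfrac52\,\xi_+^{3/2}u_1+\tfrac{15}4\,\xi_+^{1/2}\dot\xi^2
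\]
satisfies $|u_2|<1$. So $y$ is admissible, and it is optimal because $c\ge\bar c$. Its switching times are those of $u_1$.

For the scalar problem, the Maximum Principle and Lemma \ref{l:adj} give
\[
\ddot\varphi=-\bar c\,'(\xi),\qquad \varphi u_1=|\varphi|=\dot\varphi\,\dot\xi+\bar c(\xi).
\]
The function $\varphi\dot\xi-\dot\varphi\xi$ vanishes at $T$ and has derivative $|\varphi|+\xi\bar c\,'(\xi)\ge0$. Since $\xi$ does not vanish identically near $T$, this function is negative before $T$. At a zero of $\varphi$ we therefore have
\[
\dot\varphi\,\xi>0,\qquad \dot\varphi\,\dot\xi=-\bar c(\xi)<0 .
\]
So the zeros of $\varphi$ before $T$ are simple, and they are the switching times $t_k$. At each of them $\xi\dot\xi<0$, and the new value of $u_1$ is $\sign\xi$. By Theorem \ref{t:parity} there are infinitely many.

It follows that $\xi$ and $\dot\xi$ both change sign on $[t_k,t_{k+1}]$. This arc contains one turning point, at which $\xi=-u_1A_k$ with $A_k>0$. Matching the two parabolas at $t_{k+1}$ gives
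\[
\dot\xi^2=2(A_k-|\xi|)=2(A_{k+1}+|\xi|).
\]
Hence $A_{k+1}<A_k$ and $\dot\xi(t_{k+1})^2=A_k+A_{k+1}$. So the $k$-th arc has length at most $3\sqrt{A_{k-1}}$. It contains an interval of length $2\sqrt{A_k}$, centered at the turning point, on which $|\xi|\ge A_k/2$.

Suppose that the $k$-th turning point is on the positive side. From there one can reach the origin in time $2\sqrt{A_k}$ with $0\le\xi\le A_k$, at a cost at most $2A_k^{25/2}$. The next arc of the optimal trajectory costs at least $2\sqrt{A_{k+1}}\,(A_{k+1}/2)^{10}$. By optimality,
\[
A_{k+2}<A_{k+1}\le2A_k^{25/21}.
\]
Since $A_k\to0$, there is $\gamma>1$ with $T-t_k\le\exp(-\gamma^k)$ for large $k$. So $[0,T-s]$ contains $O(\log\log(1/s))$ switching times. The formula for $u_2$ shows that its variation on each arc is uniformly bounded, so the variation of $u$ obeys the same estimate. Corollary \ref{c:rate} gives the lower bounds.
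\end{proof}

The third example shows that smoothness cannot replace tameness in Theorem \ref{t:arrival}.

\begin{prop}\label{p:flat}
Consider $\ddot y=u\in[-1,1]^2$, with target the origin. There is a $C^\infty$ cost $c\ge0$, vanishing only at the origin, for which \emph{(P)} has no solution from any nonzero initial state.
\end{prop}

\begin{proof}
From a state with $|y|=1$ and $|\dot y|\le3$ one can come to rest without passing through $y=0$: brake along a straight line, after a short sideways push if necessary. By continuity and compactness, there are $\alpha\in(0,1/2)$ and $K>1$ such that this can always be done within time $K$, in the annulus $2\alpha<|y|<K$.

Put $r_k=(\alpha/8K)^k$. In the annulus $\alpha r_k/2\le|y|\le\alpha r_k$, let $S_k$ be an Archimedean spiral joining the two boundary circles. Give it so many turns that any path crossing the annulus without meeting $S_k$ has length greater than $1$. Let $D_k$ be a thin closed neighborhood of $S_k$, contained in $\alpha r_k/4<|y|<2\alpha r_k$, which is a topological disc. Choose a smooth $\chi_k$ with values in $[0,1]$, supported in $D_k$, and equal to $1$ within some distance $d_k>0$ of $S_k$.

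Consider a state with $|y|=r_k$ and $|\dot y|\le3\sqrt{r_k}$. By scaling, one can come to rest in $2\alpha r_k<|y|<Kr_k$. One can then go to the origin along a polygonal path in $\{|y|<Kr_k\}\setminus D_k$, stopping at each vertex. This detour takes at most a time $T_k$ that depends only on $k$. It avoids $D_j$ for all $j\le k$.

Define
\[
c=c_0+\sum_kw_k\chi_k .
\]
Here the $w_k>0$ decrease so fast that the series converges in $C^\infty$ and $w_{k+1}\le w_kd_k/(3T_k)$. The function $c_0$ is smooth, vanishes only at the origin, and satisfies $0\le c_0\le w_kd_k/(3T_k)$ on $|y|\le Kr_k$, for every $k$. The sets $D_k$ are disjoint, so the $k$-th detour costs at most $\frac23w_kd_k$.

Suppose that (P) has a solution with nonzero initial state, and prolong it by zero. For large $k$, let $t_k$ be the last time with $|y|=r_k$. Landau's inequality on the half-line $[t_k,\infty)$ gives $|\dot y|\le3\sqrt{r_k}$ there. For large $k$, the path after $t_k$ has speed at most $1$ and length less than $1$. So it meets $S_k$, and it costs at least $w_kd_k$. The detour is cheaper, which is a contradiction.
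\end{proof}

\section{Hamiltonian systems with degenerate costs}\label{s:ham}

We return to the question of \cite{OT}. On $\R^n\times\R^n$ consider
\begin{gather*}
\mathcal H(\xi,v)=\tfrac12\,v^\intercal G(\xi)v+Q(\xi),\\
\dot\xi=\frac{\partial\mathcal H}{\partial v},\qquad
\dot v=-\frac{\partial\mathcal H}{\partial\xi}+F(\xi)u,\qquad u\in U .
\end{gather*}
The data $G,Q,F$ are smooth, $G$ is symmetric and positive definite, and $U$ and $c$ satisfy hypotheses (2) and (3). Assume that
\begin{equation}\label{e:hold}
\nabla Q(0)\in\inte\big(F(0)U\big).
\end{equation}
This says that the system is fully actuated at the origin, and can be held there without saturating the control. The task is to reach $(\xi,v)=(0,0)$ from a state $A$, in free time, minimizing $\int c(\xi)\,dt$.

\begin{teo}\label{t:ham}
Assume \eqref{e:hold}.
\begin{enumerate}
\item[(a)] If $c$ is tame, an optimal trajectory exists for every $A$ near the origin. Suppose in addition that $G$, $G^{-1}$ and $F$ are bounded, that $Q$ is bounded below, and that $\inf_{|\xi|\ge\rho}c>0$ for every $\rho>0$. Then an optimal trajectory exists for every $A$ from which the origin can be reached.
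\item[(b)] If $c$ is Lipschitz near the origin, every optimal trajectory with $A\ne0$ exhibits the Fuller Phenomenon on arrival, in the sense of conclusions \emph{(i)} and \emph{(ii)} of Theorem \ref{t:parity}. If $c$ is also tame, the bounds of Corollary \ref{c:rate} hold.
\end{enumerate}
\end{teo}

\begin{proof}
Take $h=\xi$. Then $q=2$, $z=(\xi,Gv)$ and $Z=\{0\}$. At the origin,
\[
a+MU=G(0)\big(F(0)U-\nabla Q(0)\big),
\]
so the origin is regular. Part (b) and the first claim of (a) follow from Theorems \ref{t:arrival} and \ref{t:parity} and Corollary \ref{c:rate}.

For the second claim of (a), note that $|\ddot\xi|\le C(1+|\dot\xi|^2)$ when $|\xi|\le1$. Choose a small $\eta>0$, and then $\rho>0$ much smaller than $\eta^2$, so that the states with $|\xi|\le\rho$ and $|\dot\xi|\le\eta$ lie in the neighborhood $\mathcal O$ of Theorem \ref{t:arrival}. Suppose that $|\xi(t)|\le\rho$ and $w=|\dot\xi(t)|\ge\eta$. During $[t,t+8\rho/w]$ the velocity changes by at most $w/2$. So $|\xi|>\rho$ on the second half of this interval.

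Until a trajectory enters $\mathcal O$, the times with $|\xi|\le\rho$ are thus covered by the first halves of disjoint intervals of this kind. Hence an admissible trajectory of cost $J$ enters $\mathcal O$ no later than $2J/\inf_{|\xi|\ge\rho}c$. Replace its remaining part by an optimal one, stopped at its junction, which lasts at most $\bar T$. In this way we obtain a minimizing sequence with bounded final times.

Along trajectories, $d\mathcal H/dt=\ip{Gv}{Fu}\le C(1+\mathcal H-\inf Q)$. So the minimizing sequence stays in a compact set, and Filippov's theorem gives a solution.
\end{proof}

The systems treated in \cite{OT} are those with $G$ and $F$ constant, $F$ symmetric and invertible, $U=[-1,1]^n$, $\nabla Q(0)=0$ and $\nabla^2c$ positive definite. Theorem \ref{t:ham} also covers the two-link arm of Section \ref{s:intro}, with its position-dependent inertia, whenever the motors satisfy \eqref{e:hold}.

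\begin{remark}
The arrival in finite time is not an effect of the terminal condition. Let $c$ be tame and $A\in\mathcal O$, and minimize $\int_0^\infty c(\xi)\,dt$ with no target. The optimal cost is again $V(A)$, and the restriction of any minimizer to $[0,\bar T]$ solves (P$_0$). So every minimizer reaches the equilibrium in finite time.
\end{remark}

\begin{remark}
Theorems \ref{t:arrival} and \ref{t:parity} do not require full actuation. Suppose that the cost depends on an output $h(\xi)$, and that $Dh\,GF$ has full row rank. They apply, with $q=2$, at every state with $h=\dot h=0$ where an interior control gives $\ddot h=0$. This includes underactuated and redundant mechanisms, with target $\{h=\dot h=0\}$. Adding time as a state variable covers the tracking of a smooth reference, and the time-dependent input bounds of \cite{OT}. The link positions of a robot with elastic joints \cite{Sp} give an example with $q=4$.
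\end{remark}

\begin{remark}
A switching in the sense of Definition \ref{d:arc} is a change of face. It is a discontinuity when the control takes only vertex values, but we do not claim this when some inputs are singular. Outputs with unequal relative degrees, costs that depend on derivatives of the output, and prescribed final values of $\zeta$ are not covered by our results.
\end{remark}

\end{document}
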